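# Hardness of Maximizing Agreements with Monomials Using Arbitrary Hypotheses of Superlinear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that, given examples on which some monomial is almost always correct, it is NP-hard to find a monomial that noticeably beats a coin toss. We show that the problem stays hard when the algorithm may output a hypothesis of any form, even one that is much longer than the number $n$ of variables.

Unless NP = RP, for every constant $c$ no polynomial-time algorithm finds a Boolean circuit with $n(\log n)^c$ gates and agreement rate above $1/2+(\log n)^{-c}$, even if some monomial has agreement rate $1-(\log n)^{-c}$. Unless NP has randomized quasi-polynomial-time algorithms, $(\log n)^c$ can be replaced throughout by $2^{(\log n)^{1-\delta}}$, for any constant $\delta>0$.

Our reductions use only the description length of the hypothesis. For examples with a constant number of zeros, we determine almost exactly how far such reductions can go. A quasi-polynomial-time reduction handles hypotheses of $n(\log n)^{1-\delta}$ bits, and none handles $\omega(n\log n)$ bits unless coNP has quasi-polynomial-time Arthur–Merlin protocols.

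## 1 Introduction

An agnostic learner for monomials receives labeled points of $\{0,1\}^n$ and has to label them almost as well as the best monomial does. Feldman [9] showed that this is as hard as possible if the output must itself be a monomial. For every constant $\epsilon>0$, it is NP-hard to tell whether the best agreement rate is at least $1-\epsilon$ or at most $1/2+\epsilon$. This holds even for examples of constant *width*, where the width of a point is its number of zeros.

The factor 2 is optimal, but one can ask for hardness against more hypotheses. Feldman obtained a factor of $1+1/W-\epsilon$ for thresholds of monomials with constant total weight $W$. The full factor was later proved for halfspaces [11] and for functions of a constant number of halfspaces [13]. These proofs use the structure of the hypothesis. To our knowledge, no hardness result under a worst-case assumption was known for general circuits, even of linear size.

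We restrict only the length of the hypothesis. An *$(s,\epsilon)$-reduction* is a randomized map from 3CNF formulas to samples that has two properties, each with high probability (see Definition 6). A satisfiable formula gives a sample on which some monotone monomial has agreement rate at least $1-\epsilon$. An unsatisfiable formula gives a sample on which no $s$-bit hypothesis has agreement rate above $1/2+\epsilon$, for any description language fixed in advance. Since a monotone monomial has an $n$-bit description, the interesting range is $s\gg n$.

**Theorem 1** *For every constant $c>0$ there is a polynomial-time $(s,\epsilon)$-reduction with $s=n(\log n)^c$ and $\epsilon=(\log n)^{-c}$.*

**Corollary 2** *Let $c>0$ be a constant and $\epsilon=(\log n)^{-c}$. Unless NP = RP, no randomized polynomial-time algorithm, given a sample on which some monotone monomial has agreement rate at least $1-\epsilon$, finds a Boolean circuit with at most $n(\log n)^c$ gates and agreement rate above $1/2+\epsilon$.*

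With more time, both parameters improve.

**Theorem 3** *For every constant $\delta\in(0,1)$ there is a quasi-polynomial-time $(s,\epsilon)$-reduction with $s=n\cdot2^{(\log n)^{1-\delta}}$ and $\epsilon=2^{-(\log n)^{1-\delta}}$.*

A threshold of monomials with total integer weight $W$ has an $O(nW)$-bit description. Hence, unless NP has randomized quasi-polynomial-time algorithms, Feldman's factor $1+1/W-\epsilon$ improves to $2-o(1)$, for all $W\le 2^{(\log n)^{1-\delta}}$.

The examples in Theorems 1 and 3 have unbounded width. At constant width we obtain almost matching bounds on $s$.

**Theorem 4** *For all constants $\epsilon,\delta\in(0,1)$ there is a quasi-polynomial-time $(s,\epsilon)$-reduction of constant width with $s=n(\log n)^{1-\delta}$.*

**Proposition 5** *There is a constant $c_1$ such that the following holds. Suppose there is an $(s,1/100)$-reduction of width $B\ge1$ with $s\ge c_1n\min\{n,B\log n\}$. If it runs in polynomial time, then coNP ⊆ AM. If it runs in quasi-polynomial time, then coNP has quasi-polynomial-time Arthur–Merlin protocols.*

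The proof of Theorems 1 and 3 starts from an idea of Hirahara [15]. Every possible answer of a prover gets a secret key, and the examples are ciphertexts. A good strategy for the provers selects a few keys that suffice for decryption.

Two difficulties arise with monomials. First, if each symbol of each key has its own variables, then $O(n)$ bits describe all the keys. We avoid this by using a Ruzsa–Szemerédi graph to place many independent keys on the same variables. A monomial that holds one key is then disturbed by the other keys on only a small fraction of the examples. Second, a hypothesis may hold partial information about all the keys at once. We prove an entropy inequality that converts any such information into strategies for the provers, with polynomial loss.

### 1.1 Related Work

The journal version [10] of [9] reaches $\epsilon=2^{-(\log n)^{1-\delta}}$ when the hypothesis is a monomial. Theorem 3 matches this for arbitrary hypotheses of the stated length. The results of Feldman, Guruswami, Raghavendra and Wu [11] and of Ghoshal and Saket [13] allow halfspaces with unbounded weights, so they are not special cases of ours. Theorem 1 does cover networks of polylogarithmically many threshold units whose weights have polylogarithmically many bits.

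Hirahara [15] proved that it is NP-hard to learn linear functions over $\mathbb F_2$ by programs of bounded length. Cavalar *et al.* [4] prove ETH-based hardness of learning monotone formulas by larger monotone circuits. Neither result applies when the target is a monomial. Under average-case assumptions, agnostic learning of monomials to arbitrarily small excess error is hard with no restriction on the hypothesis [5]. On the algorithmic side, Diakonikolas, Kane and Ren [6] achieve constant excess error in time $2^{\tilde O(n^{1/3})}$.

Several of our tools are borrowed. The graph in Section 3.3 adapts the geometric constructions of Fischer *et al.* [12] and Alon, Moitra and Sudakov [1]. The test that compares equal sets with disjoint sets follows Feige [8] and Feldman [9], and our random erasures play the role of Håstad's noise [14]. Lemma 8 is the conditioning argument of Raghavendra and Tan [21]. Section 4.1 starts from a Hadamard-code test in the style of Khot [17]. Proposition 5 is a quantitative form of the zero-knowledge barrier of Applebaum, Barak and Xiao [2].

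## 2 Preliminaries and Notation

Entropy is measured in nats unless stated otherwise. The *deficiency* of a random variable $X$ with values in a finite set $\Omega$ is
$$\mathrm{def}(X)=\ln|\Omega|-H(X),$$
and $\mathrm{def}(X\mid Y)=\ln|\Omega|-H(X\mid Y)$. Deficiency is nonnegative, obeys the chain rule, and cannot decrease when we condition on more variables. In particular, $\sum_i\mathrm{def}(X_i)\le\mathrm{def}(X_1,\dots,X_k)$.

We write KL for relative entropy, and "distance" means total variation distance. By Pinsker's inequality, distance is at most $\sqrt{\mathrm{KL}/2}$. We ignore the exponentially small error of sampling from a finite set with fair coins. Circuits have fan-in two.

### 2.1 The Problem

A *sample* $S$ is a multiset of examples from $\{0,1\}^n\times\{0,1\}$. As in [9], $\mathtt{AgreeR}(\mathcal H,S)$ is the largest fraction of $S$ that a member of $\mathcal H$ labels correctly, and MMon is the class of monotone monomials.

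**Definition 6** *An $(s,\epsilon)$-reduction is a randomized algorithm that maps a 3CNF formula $\phi$ to a sample $S$ on $n=n(\phi)$ variables. For all sufficiently long $\phi$ it satisfies the following.*

1. *If $\phi$ is satisfiable, then $\mathtt{AgreeR}(\mathsf{MMon},S)\ge1-\epsilon$ with probability at least $0.99$.*
2. *If $\phi$ is unsatisfiable and $\mathcal H$ is any set of at most $2^s$ Boolean functions, then $\mathtt{AgreeR}(\mathcal H,S)\le1/2+\epsilon$ with probability at least $0.99$.*

*The set $\mathcal H$ may depend on $\phi$, but not on the coins of the reduction. The reduction has width $B$ if every point it outputs has at most $B$ zeros.*

In our constructions we write an example as $(e,y)$, where $e\subseteq[n]$ is the set of zeros of the point and $y$ is the complement of its label. The monomial $\bigwedge_{i\in I}x_i$ then predicts $y=1$ exactly when $e$ meets $I$.

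### 2.2 Keyed Distributions

Let $\{D_K\}$ be a family of distributions on examples, indexed by a finite set of keys. For a Boolean function $h$, put
$$\mathrm{adv}_h(K)=\Pr_{D_K}[h(e)=y]-\tfrac12 .$$
The family is *$(s,\gamma)$-hiding* if $\mathbf E\,\mathrm{adv}_h(K)\le\gamma$ for every $h$ and every random key $K$ with $\mathrm{def}(K)\le s$.

**Lemma 7** *Let $s\ge6$. Choose $K$ uniformly, and let $S$ consist of $\lceil s/\gamma^2\rceil$ independent examples from $D_K$.*

1. *If every $D_K$ admits a monotone monomial with error at most $\gamma$, then $\mathtt{AgreeR}(\mathsf{MMon},S)\ge1-2\gamma$ with probability at least $0.99$.*
2. *If the family is $(2s,\gamma)$-hiding, then $\Pr[\mathrm{adv}_h(K)>\gamma]\le e^{-2s}$ for every $h$. Moreover, every $\mathcal H$ of size at most $2^s$ satisfies $\mathtt{AgreeR}(\mathcal H,S)\le1/2+2\gamma$ with probability at least $0.99$.*

**Proof:** Fix $K$ and a function. By Hoeffding's inequality, its agreement rate on $S$ deviates from the mean by $\gamma$ in a given direction with probability at most $e^{-2s}$. This proves part 1.

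Suppose the event $\mathrm{adv}_h(K)>\gamma$ had probability above $e^{-2s}$. Conditioning on it would give a key with deficiency below $2s$ and expected advantage above $\gamma$, which is impossible. The last assertion follows from a union bound, since $2\cdot2^se^{-2s}<0.01$. □

Our keys consist of many blocks. The next lemma lets us treat a few randomly chosen blocks as independent.

**Lemma 8** *Let $N=\ln|\Omega|\ge1$, $k\ge1$, $0<\zeta\le1$ and $T\ge2(kN/\zeta)^2$. Let $K=(K^1,\dots,K^T)\in\Omega^T$ have deficiency at most $\sigma T$. Then there is a random variable $Z$ with the following properties.*

1. *The average of $\mathrm{def}(K^j\mid Z)$ over $j\in[T]$ is at most $\sigma+1$.*
2. *Given $Z=z$, consider the distance between the law of $(K^{j_1},\dots,K^{j_k})$ and the product of its $k$ marginals. Its average over $z$ and over independent uniform $j_1,\dots,j_k\in[T]$ is at most $\zeta$.*

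**Proof:** Let $J_1,J_2,\dots$ be independent uniform indices. Put
$$Z_\tau=(J_i,K^{J_i})_{i\le\tau},\qquad H_\tau=H(K^{J_{\tau+1}}\mid Z_\tau,J_{\tau+1}).$$
The sequence $H_\tau$ is nonincreasing and lies in $[0,N]$. Let $\tau_0=\lceil k^2N/\zeta^2\rceil$, choose $\tau$ uniformly from $\{0,\dots,\tau_0-1\}$, and set $Z=(\tau,Z_\tau)$.

We have $I(K;Z)\le\tau_0N\le T$. Hence $\mathrm{def}(K\mid Z)\le(\sigma+1)T$, which gives part 1.

For fixed $\tau$, the average relative entropy between the two laws in part 2 is $\sum_{i=0}^{k-1}(H_\tau-H_{\tau+i})$. Its average over $\tau$ telescopes to at most $k^2N/\tau_0\le\zeta^2$. Pinsker's and Jensen's inequalities give part 2. □

## 3 Hardness for Hypotheses of Superlinear Size

### 3.1 Projection Games

A *projection game* $G$ with alphabet $[A]$ is a distribution on triples $(u,v,\pi)$, where $u\in U$, $v\in V$, and $\pi$ is a partial map from $[A]$ to $[A]$. Its value is
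$$\mathrm{val}(G)=\max_{f,g}\Pr[\pi(f(u))=g(v)].$$

The games we start from are uniform distributions on the edges of a multigraph. We may assume that $u$ and $v$ are each uniformly distributed. To arrange this, replace every vertex by as many clones as its degree, and send each prover a random clone of its question. The value does not change.

We use the following known results, where $d$ is the length of a 3CNF formula.

- **(F1)** [3] 3SAT reduces in polynomial time to distinguishing value 1 from value at most $1-\Omega(1)$, with $A=O(1)$.
- **(F2)** [20] For any $\rho=\rho(d)>0$, 3SAT reduces in time $\mathrm{poly}(d,1/\rho)$ to distinguishing value 1 from value at most $\rho$, with $\log A\le\mathrm{poly}(1/\rho)$. We use this only when $A\le d$.
- **(F3)** [7] Let $G^\ell$ be the $\ell$-fold parallel repetition of $G$. If $\mathrm{val}(G)\le\rho$, then $\mathrm{val}(G^\ell)\le(4\rho)^{\ell/4}$. If $\mathrm{val}(G)\le1-\xi$, then $\mathrm{val}(G^\ell)\le(1-\xi^2/16)^\ell$.

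### 3.2 Key Packings

An *$(A,\eta)$-packing* consists of a set $X$ of *positions*, a set $\Lambda$ of *slots*, a set of *clear* pairs $(x,a)\in X\times[A]$, and a slot $\lambda(x,a)$ for each clear pair. It has two properties.

1. For each $a$, the pair $(x,a)$ is clear for at least a $1-\eta$ fraction of the positions $x$.
2. If two distinct clear pairs $(x,a)$ and $(x',a')$ have the same slot, then $(x',a)$ is not clear.

To see the purpose of this definition, think of $A$ keys, each with one symbol per position. Symbol $x$ of key $a$ is stored in slot $\lambda(x,a)$. An example will use the slots of one position, and a monomial will use the slots of one key. If that position and that key form a clear pair, property 2 says that exactly one slot is used by both.

Giving every pair its own slot would take $A|X|$ slots. We need the ratio $|\Lambda|/|X|$ to be independent of $A$.

### 3.3 Creating Key Packings

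**Theorem 9** *For all $A\ge2$ and $0<\eta\le1/2$ there is an $(A,\eta)$-packing with $|X|\le|\Lambda|\le\eta^{-O(1)}|X|$ and*
$$|\Lambda|\le\exp\left(O\left(\log\frac A\eta\cdot\log\Big(2+\frac{\log A}{\log(1/\eta)}\Big)\right)\right).$$
*It can be constructed in time polynomial in the last bound.*

**Proof:** Let $\theta=\lceil128\ln(2/\eta)\rceil$, $w=\lceil8\ln A/\theta\rceil$ and $m=\theta w$.

A random vector of $\{\pm1\}^m$ has inner product above $m/2$ with a fixed such vector with probability at most $e^{-m/8}\le1/A$. We can therefore greedily choose $g_1,\dots,g_A\in\{\pm1\}^m$ with pairwise inner products at most $m/2$.

Let $\mathcal B(r)=\{x\in\mathbb Z^m:\|x\|^2\le r\}$ and $r_j=2m(w+j)$, so that $r_w=2r_0$. The unit cubes centered at the points of $\mathcal B(r_0)$ cover the ball of radius $\sqrt{r_0}/2$. Those centered at the points of $\mathcal B(r_w)$ lie inside the ball of radius $2\sqrt{r_0}$. Comparing volumes gives
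$$|\mathcal B(r_w)|\le4^m|\mathcal B(r_0)|\qquad\text{and}\qquad|\mathcal B(r_w)|\le(O(w))^{m/2}.$$
Hence some $0\le j<w$ satisfies $|\mathcal B(r_{j+1})|\le4^\theta|\mathcal B(r_j)|$. Set $X=\mathcal B(r_j)$ and $\Lambda=\mathcal B(r_{j+1})$. The size and time bounds follow from $4^\theta=\eta^{-O(1)}$ and $m\le\theta+8\ln A$.

Call $(x,a)$ clear if $|\langle x,g_a\rangle|<m/4$, and in that case put $\lambda(x,a)=x+g_a$. This point lies in $\Lambda$, since its squared norm is at most $r_j+3m/2$.

The set $X$ is invariant under sign changes of the coordinates, and $\|x\|^2\le4wm$ on $X$. By Hoeffding's inequality, the fraction of positions that are not clear for $a$ is at most $2e^{-m/(128w)}\le\eta$. This is property 1.

Finally, suppose $x+g_a=x'+g_{a'}$ for two distinct clear pairs. Then $a\ne a'$, and
$$\langle x',g_a\rangle=\langle x,g_a\rangle+m-\langle g_{a'},g_a\rangle>m/4.$$
So $(x',a)$ is not clear, which is property 2. □

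### 3.4 Masking with Imperfect Keys

Fix an integer $q\ge2$. For $t\in\mathbb Z_q^A$ and a partial map $\pi$, let $t\circ\pi\in\mathbb Z_q^A$ have $a$th coordinate $t_{\pi(a)}$, or 0 if $\pi(a)$ is undefined. Throughout this section, $W\subseteq[A]$ contains each element independently with probability $1-1/q$.

We will mask $t\circ\pi$ with a vector $\kappa\in\mathbb Z_q^A$ and reveal the coordinates in $W$. For distributions $\mu$ of $\kappa$ and $\nu$ of $t$, define the weights
$$w_\mu(a)=\mathbf E_W\,\mathrm{def}(\kappa_a\mid\kappa_{W\setminus\{a\}}),\qquad p_\nu(b)=\mathrm{def}(t_b\mid t_{<b}).$$
Neither depends on $\pi$. The next lemma shows that nonuniformity of $t$ is visible through the mask only when $\pi$ matches the two sets of weights.

**Lemma 10** *We have $\sum_bp_\nu(b)=\mathrm{def}(\nu)$ and $\sum_aw_\mu(a)\le q\,\mathrm{def}(\mu)$. Let $P_\nu$ be the law of $(W,(\kappa+t\circ\pi)_W)$, where $W$, $\kappa\sim\mu$ and $t\sim\nu$ are independent. Then*
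$$\mathrm{KL}(P_\nu\,\|\,P_{\mathrm{unif}})\le4q\sum_aw_\mu(a)\,p_\nu(\pi(a)),$$
*where the sum ranges over the domain of $\pi$.*

**Proof:** The first identity is the chain rule.

For the second bound, let $F(p)$ be the expected deficiency of the restriction of $\kappa$ to a random set that contains each element independently with probability $p$. Adding $a$ to a set $W'$ that does not contain it raises the deficiency by $\mathrm{def}(\kappa_a\mid\kappa_{W'})$, and this increment is nondecreasing in $W'$. Thus $F'$ is nondecreasing, and $F'(1-1/q)=\sum_aw_\mu(a)$. Therefore
$$\frac1q\sum_aw_\mu(a)\le F(1)-F(1-1/q)\le\mathrm{def}(\mu).$$

For the main inequality, we first note that independent $\alpha,\beta\in\mathbb Z_q$ satisfy
$$\mathrm{def}(\alpha+\beta)\le\sum_{\chi\ne1}|\mathbf E\chi(\alpha)|^2\,|\mathbf E\chi(\beta)|^2\le4q\,\mathrm{def}(\alpha)\,\mathrm{def}(\beta),\tag{1}$$
where $\chi$ ranges over the characters of $\mathbb Z_q$. The first step bounds relative entropy by chi-squared divergence and applies Parseval's identity. The second uses $|\mathbf E\chi(\alpha)|^2\le2\,\mathrm{def}(\alpha)$, which follows from Pinsker's inequality.

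Now fix $W$. Let $Q=\pi(W)$, and for $b\in Q$ let $W_b=W\cap\pi^{-1}(b)$. Choose $a_b\in W_b$ and put $\psi_b=\kappa_{a_b}$. Let $D_b$ list the differences $\kappa_a-\kappa_{a_b}$ for $a\in W_b\setminus\{a_b\}$. Let $D$ consist of all the $D_b$, together with the coordinates of $\kappa_W$ at which $\pi$ is undefined.

The map $\kappa_W\mapsto(\psi,D)$ is a bijection. Adding $t\circ\pi$ to $\kappa$ leaves $D$ unchanged and adds $t_Q$ to $\psi$. For uniform $t$, the vector $\psi+t_Q$ is uniform and independent of $D$. So the relative entropy for this $W$ equals
$$\begin{aligned}\mathrm{def}(\psi+t_Q\mid D)&\le\sum_{b\in Q}\mathrm{def}(\psi_b+t_b\mid D,\psi_{<b},t_{<b})\\&\le4q\sum_{b\in Q}\mathrm{def}(\psi_b\mid D,\psi_{<b})\,p_\nu(b).\end{aligned}$$
The last step applies (1) under each conditioning. The resulting expectation factors because $(D,\psi)$ is independent of $t$.

The pair $(D,\psi_{<b})$ is determined by $D_b$ and $\kappa_{W\setminus W_b}$. Hence
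$$\begin{aligned}\mathrm{def}(\psi_b\mid D,\psi_{<b})&\le\mathrm{def}(\psi_b\mid D_b,\kappa_{W\setminus W_b})\\&\le\mathrm{def}(\kappa_{W_b}\mid\kappa_{W\setminus W_b})\le\sum_{a\in W_b}\mathrm{def}(\kappa_a\mid\kappa_{W\setminus\{a\}}).\end{aligned}$$
Substituting this bound and averaging over $W$ proves the lemma. □

### 3.5 Main Reduction

**Theorem 11** *There is an absolute constant $c_0$ such that the following holds. Let $G$ be a projection game with alphabet $[A]$, let $q\ge2$, and take the $(A,q^{-2})$-packing of Theorem 9. There is a family $\{D_K\}$ of distributions on examples with $n$ variables and width at most $qA$ such that:*

1. *The number $n$, and the time needed to sample a key or an example, are polynomial in $|G|$, $A$, $q$ and $|\Lambda|$.*
2. *If $\mathrm{val}(G)=1$, then every $D_K$ admits a monotone monomial with error at most $2/q$.*
3. *If $C\ge1$ and $\mathrm{val}(G)\le C^{-2}q^{-c_0}$, then the family is $(2Cn,3/q)$-hiding.*

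**Proof:** Put $N=|U||X|A\ln q$ and $T=\lceil2q^4N^2\rceil$. A key has $T$ blocks. Block $K^j$ contains a vector $K^j_{u,x}\in\mathbb Z_q^A$ for each $u\in U$ and $x\in X$. The variables are the elements of
$$[T]\times U\times\Lambda\times\mathbb Z_q,$$
so $n=qT|U||\Lambda|$.

To sample from $D_K$, choose $y\in\{0,1\}$ and $t\in\mathbb Z_q^A$ uniformly, and choose a question $v$ according to $G$. Then do the following independently for $i=1,\dots,q$.

1. Draw $(u_i,\pi_i)$ from $G$ conditioned on $v$.
2. Draw $j_i\in[T]$ and $x_i\in X$ uniformly, and draw $W_i$ as in Section 3.4.
3. Compute $c_i=K^{j_i}_{u_i,x_i}+(t+yi\mathbf 1)\circ\pi_i$, where $\mathbf 1$ is the all-ones vector.
4. Let $e_i=\{(j_i,u_i,\lambda(x_i,a),c_i(a)):a\in W_i,\ (x_i,a)\text{ clear}\}$.

The example is $(e_1\cup\dots\cup e_q,\ y)$. Part 1 and the width bound are immediate.

**Claim 12** *Part 2 holds.*

**Proof:** Let $f,g$ win $G$ with probability 1, and let
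$$I=\{(j,u,\lambda(x,f(u)),K^j_{u,x}(f(u))):j\in[T],\ u\in U,\ (x,f(u))\text{ clear}\}.$$
With probability at least $1-1/q$, all $q$ pairs $(x_i,f(u_i))$ are clear. Suppose they are.

By property 2 of the packing, an equality $\lambda(x,f(u_i))=\lambda(x_i,a)$ forces $x=x_i$ and $a=f(u_i)$. Therefore $e_i$ meets $I$ exactly when
$$f(u_i)\in W_i\qquad\text{and}\qquad t_{g(v)}+yi=0.$$
If $y=0$, an error requires $t_{g(v)}=0$, which has probability $1/q$. If $y=1$, exactly one $i$ solves the equation. An error then requires $f(u_i)\notin W_i$, which also has probability $1/q$. □

**Claim 13** *Part 3 holds.*

**Proof:** Let $\mathrm{def}(K)\le2Cn$, and write $R=|\Lambda|/|X|$, so that $1\le R\le q^{O(1)}$. Apply Lemma 8 with $k=q$, $\zeta=1/q$ and $\sigma=2Cq|U||\Lambda|$. Let $\mu_{z,j,u,x}$ be the law of $K^j_{u,x}$ given $Z=z$. Over $z$ and uniform $j,u,x$, its average deficiency is at most
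$$\frac{\sigma+1}{|U||X|}\le3CqR.$$

We change the experiment in two steps. First, given $z$, we draw the $q$ masking vectors independently from the laws $\mu_{z,j_i,u_i,x_i}$. By Lemma 8, this moves the distribution of the example by at most $1/q$.

Second, we replace every $\mu_{z,j,u,x}$ whose deficiency exceeds $L=3Cq^3R$ by the uniform distribution. Each triple $(j_i,u_i,x_i)$ is uniform. By Markov's inequality and a union bound over $i$, this costs at most another $1/q$. From now on all the laws have deficiency at most $L$.

Fix $z$ and $y$, and define
$$Y_i=(j_i,u_i,x_i,\pi_i,W_i,(c_i)_{W_i}).$$
The set $e$ is a function of $Y_1,\dots,Y_q$. Given $v$, the $Y_i$ are the outputs of independent uses of one channel $\Phi_{z,v}$ on the inputs $t+yi\mathbf 1$. Let $Q_{z,v}$ be the output law of this channel on a uniform input. It does not depend on $y$.

Fix $v$ for the moment. Given the first five components of $Y_i$, the last one has entropy at most $|W_i|\ln q$. Given $t$ as well, it has entropy at least $|W_i|\ln q-L$. Hence $I(t;Y_i)\le L$. Since the $Y_i$ are independent given $t$, we get $I(t;Y_{<i})\le qL$.

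Let $\nu_i$ be the law of $t+yi\mathbf 1$ given $Y_{<i}$. Its expected deficiency equals $I(t;Y_{<i})$. Define
$$p_v(b)=\sum_{i=1}^q\mathbf E_{Y_{<i}}\,p_{\nu_i}(b),\qquad w_u(a)=\mathbf E_{j,x}\,w_{\mu_{z,j,u,x}}(a).$$
By Lemma 10, $\sum_bp_v(b)\le q^2L$ and $\sum_aw_u(a)\le qL$. The random choices in the $i$th use of the channel are independent of $t$ and $Y_{<i}$. So the chain rule and Lemma 10 give
$$\mathrm{KL}\big((Y_1,\dots,Y_q)\,\big\|\,Q_{z,v}^{\otimes q}\big)\le4q\ \mathbf E_{(u,\pi)\mid v}\sum_aw_u(a)\,p_v(\pi(a)).\tag{2}$$

Consider provers who answer $a$ to $u$ with probability at least $w_u(a)/(qL)$, and answer $b$ to $v$ with probability at least $p_v(b)/(q^2L)$. With $z$ and $y$ fixed, each answer depends only on that prover's own question. They win with probability at most $\mathrm{val}(G)$. Thus the average of (2) over $v$ is at most
$$4q^4L^2\,\mathrm{val}(G)=36\,q^{10}R^2C^2\,\mathrm{val}(G).$$
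For a large enough constant $c_0$, this is at most $2/q^2$.

By Pinsker's inequality, for each $y$ the law of $(z,v,Y_1,\dots,Y_q)$ is within $1/q$ of a law that does not depend on $y$. So every $h$ has advantage at most $1/q$ in the changed experiment, and at most $3/q$ in the original one. □

This completes the proof of Theorem 11. □

### 3.6 Results and Applications

Combined with Lemma 7, Theorem 11 turns hardness of the gap between the values 1 and $C^{-2}q^{-c_0}$ into a $(Cn,6/q)$-reduction. It remains to choose the game.

**Proof of Theorem 1:** Apply (F2) with $\rho=(\log d)^{-\beta}$, where the constant $\beta>0$ is small enough that the alphabet has size at most $2^{\sqrt{\log d}}$. Put $C=q=\lceil(\log d)^{c+1}\rceil$. By (F3), a constant number of repetitions brings the soundness below $C^{-2}q^{-c_0}$.

The repeated game has polynomial size, and $\log A=O(\sqrt{\log d})$. Theorem 9 gives $\log|\Lambda|=O(\sqrt{\log d}\,\log\log d)$, so the reduction runs in polynomial time. Since $\log n=O(\log d)$, for large $d$ we have $C\ge(\log n)^c$ and $6/q\le(\log n)^{-c}$. □

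**Proof of Corollary 2:** Circuits of this size compute at most $2^{n(\log n)^{c+2}}$ functions. Apply Theorem 1 with $c+2$, run the algorithm on the sample, and check the size and agreement rate of its output. This places 3SAT in BPP, which implies NP = RP. □

**Proof of Theorem 3:** Repeat the game of (F1) $\ell=\lceil(\log d)^k\rceil$ times, for a constant $k$. The result has size $d^{O(\ell)}$, alphabet size $2^{O(\ell)}$ and soundness $2^{-\Omega(\ell)}$. Take $C=q=\lceil2^{\alpha\ell}\rceil$ for a small enough constant $\alpha>0$.

Theorem 9 gives $|\Lambda|=2^{O(\ell)}$. So the running time is quasi-polynomial, and $\log n=O((\log d)^{k+1})$. Any $k$ with $k/(k+1)>1-\delta$ gives the stated parameters. □

For private learners, the restriction on the size of the hypothesis can be dropped. Exponential-time private learners solve the following task with $O(n)$ examples [16].

**Corollary 14** *Let $c>0$ and $0<\alpha<1/4$ be constants. Unless NP = RP, there is no polynomial-time $(1,0)$-differentially private algorithm that uses $n(\log n)^c$ examples and has the following guarantee: whenever some monotone monomial has error at most $\alpha$, it outputs with probability at least $2/3$ a circuit of any size with error at most $1/2-\alpha$.*

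**Proof:** Use the family from the proof of Theorem 1, with $s$ at least the number $m$ of examples. Choose a uniform key and run the learner on $D_K$. If $\phi$ is satisfiable, its output has advantage at least $\alpha$ with probability at least $2/3$.

By privacy, the output law on any sample is at most $e^m$ times the output law on one fixed sample. If $\phi$ is unsatisfiable, Lemma 7 therefore shows that the advantage exceeds $3/q=o(1)$ with probability at most $e^{m-2s}$. Estimating the advantage on fresh examples decides satisfiability. □

## 4 The Threshold at Constant Width

### 4.1 A Reduction of Constant Width

We use the following theorem of Khot and Ponnuswami [18]. There is a quasi-polynomial-time reduction from 3SAT to systems of $N\ge d$ linear equations over $\mathbb F_2$, each with three variables. In the satisfiable case, some assignment violates at most a $2^{-\Omega(\sqrt{\log N})}$ fraction of the equations. In the unsatisfiable case, every assignment violates an $\Omega(\log^{-3}N)$ fraction.

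**Proof of Theorem 4:** Put $\gamma=\epsilon/2$. Consider the game in which one prover gives a solution of a random equation and the other gives the value of a random variable of that equation. Repeat it $\ell=\lceil(\log N)^k\rceil$ times, for a constant $k>6$, and clone the vertices as in Section 3.1.

In the resulting game $G$, the answers form affine spaces over $\mathbb F_2$ and the projections are affine maps. The value is $1-o(1)$ in the satisfiable case. By (F3), in the unsatisfiable case it is at most
$$\rho=\exp\big(-\Omega((\log N)^{k-6})\big).$$

*Triples.* A *literal* is a question together with an affine function from its answer space to $\mathbb F_2$. Given $y$, draw $(u,v,\pi)$ from $G$, draw uniform affine functions $\alpha$ and $\beta$ for $u$ and $v$, and form the triple
$$(p_1,p_2,p_3)=\big((u,\alpha),\ (u,\alpha+\beta\circ\pi),\ (v,\beta+y)\big).$$
We claim that for uniform $y$ and all functions $F_1,F_2,F_3$ with values in $[-1,1]$,
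$$\big|\mathbf E[(-1)^yF_1(p_1)F_2(p_2)F_3(p_3)]\big|\le\sqrt{\mathrm{val}(G)}.\tag{3}$$

To see this, expand the $F_i$ in characters of the groups of affine functions. The characters that take the value $-1$ on the constant function 1 are exactly the evaluations $\alpha\mapsto(-1)^{\alpha(a)}$, and we index them by the answers $a$. Averaging over $y,\alpha,\beta$ leaves
$$\mathbf E_{u,v,\pi}\sum_a\hat F_{1,u}(a)\hat F_{2,u}(a)\hat F_{3,v}(\pi(a)).$$
By Cauchy–Schwarz and Parseval, the square of this quantity is at most $\mathbf E\sum_a\hat F_{1,u}(a)^2\hat F_{3,v}(\pi(a))^2$. The squared coefficients at each question sum to at most 1, so they define strategies for the provers. This proves (3).

Each $p_i$ is uniform on its range. We attach independent uniform tags to the three literals so that their ranges have the same size. This preserves (3).

*Products.* Choose a constant $r$ with $(3/4)^r\le\gamma/2$, and put $B=3^r$. Given $y$, draw $r$ independent triples $p^1,\dots,p^r$. For $\omega\in[3]^r$, let
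$$x_\omega=(p^1_{\omega_1},\dots,p^r_{\omega_r}).$$
We identify the range of each $x_\omega$ with a single set $Y$. All functions $F_\omega:Y\to[0,1]$ satisfy
$$\Big|\mathbf E\Big[(-1)^y\prod_\omega F_\omega(x_\omega)\Big]\Big|\le r\sqrt{\mathrm{val}(G)}.\tag{4}$$
Indeed, switch the triples from $y=0$ to $y=1$ one at a time. When all triples but the $i$th are fixed, grouping the factors by $\omega_i$ gives a product of the form in (3).

*The family.* A key has $T$ blocks, and block $j$ contains a permutation $K^j_\omega$ of $Y$ for each $\omega$. We take the least $T$ allowed by Lemma 8 for $\Omega=(Y^Y)^B$, $B$ indices and $\zeta=\gamma/3$. The variables are the elements of $[T]\times[3]^r\times Y$, so $n=TB|Y|=N^{O(\ell)}$.

An example consists of a uniform $y$ and the set
$$e=\{(j_\omega,\omega,K^{j_\omega}_\omega(x_\omega)):\omega\in[3]^r\},$$
where the $j_\omega$ are independent and uniform. Its width is $B$.

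*Completeness.* Fix strategies that win with probability $1-o(1)$. Call a literal *true* if its function equals 1 at the prover's answer. When the provers win, the three truth values of a triple are uniform subject to having sum $y$. So the triple always contains a true literal if $y=1$, and contains one with probability $3/4$ if $y=0$.

Let $I$ contain $(j,\omega,K^j_\omega(x))$ whenever all $r$ literals of $x$ are true. Then $e$ meets $I$ exactly when every triple contains a true literal. The error is at most $(3/4)^r+o(1)\le\gamma$.

*Soundness.* Let $C\ge1$ and $\mathrm{def}(K)\le2Cn$. Since $|Y|!\ge(|Y|/e)^{|Y|}$, the deficiency of $K$ as a tuple of arbitrary functions from $Y$ to $Y$ is at most $(2C+1)n$.

Apply Lemma 8. At a cost of $\gamma/3$ in distance, we may draw the values $x'_\omega=K^{j_\omega}_\omega(x_\omega)$ independently given $z$, the $j_\omega$ and the $x_\omega$. Their densities with respect to the uniform distribution are
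$$f_\omega(x,x')=|Y|\cdot\Pr[K^{j_\omega}_\omega(x)=x'\mid Z=z].$$
The average deficiency of these laws is at most $2C+2\le4C$. Since $a\ln(1/a)\le1$ for $0<a\le1$, it follows that
$$\sum_\omega\mathbf E\max\{0,\ln f_\omega(x_\omega,x'_\omega)\}\le5BC.$$
Put $M=\exp(15BC/\gamma)$. By Markov's inequality, all the values $f_\omega(x_\omega,x'_\omega)$ are at most $M$, except with probability $\gamma/3$.

Let $\bar f_\omega$ equal $f_\omega$ where $f_\omega\le M$, and 0 elsewhere. The set $e$ depends only on the $j_\omega$ and the $x'_\omega$. So every $h$ has expected advantage at most
$$\frac{2\gamma}3+\mathbf E_{z,j,x'}\Big|\mathbf E_{y,x}\Big[(-1)^y\prod_\omega\bar f_\omega(x_\omega,x'_\omega)\Big]\Big|\le\frac{2\gamma}3+M^Br\sqrt\rho,$$
where $x'$ is now uniform and the last step uses (4). This is at most $\gamma$ for some $C=\Omega(\ln(1/\rho))$.

Thus the family is $(2Cn,\gamma)$-hiding with $C=\Omega((\log N)^{k-6})$, while $\log n=O((\log N)^{k+1})$. For large enough $k$ we have $C\ge(\log n)^{1-\delta}$, and Lemma 7 completes the proof. □

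### 4.2 An Upper Limit on the Hypothesis Size

We use a result of Sahai and Vadhan [22]. Given two sampling circuits, the problem of distinguishing distance at least $2/3$ from distance at most $1/3$ is in SZK, and hence in AM ∩ coAM.

**Proof of Proposition 5:** Run the reduction on $\phi$ to obtain $S$. Draw $m=20n$ independent examples $(z_i,b_i)$ from $S$, and choose $i\in[m]$ uniformly. Let $\Xi$ consist of the first $i-1$ examples together with the point $z_i$.

Let $\mathrm{err}$ be the least error of any function that predicts $b_i$ from $\Xi$. The efficiently samplable pairs $(\Xi,b_i)$ and $(\Xi,1-b_i)$ have distance exactly $1-2\,\mathrm{err}$.

Suppose $\phi$ is unsatisfiable. Fixing the first $i-1$ examples turns the best predictor into a function of $z_i$. There are at most $\min\{2^n,(n+1)^B\}$ points of width at most $B$. So, for a suitable $c_1$, these functions form a class $\mathcal H$ of size at most $2^s$, which depends only on $\phi$. Given $S$, the $i$th example is independent of the earlier ones. Hence
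$$1-\mathrm{err}\le\mathbf E\,\mathtt{AgreeR}(\mathcal H,S)\le0.52,$$
and the distance is at most $0.04$.

Suppose $\phi$ is satisfiable, and let $\tau$ be a best monotone monomial for $S$. Its expected error is at most $0.02$, and its entropy is at most $n+1$ bits. Measuring in bits, Fano's inequality and the chain rule give
$$2\,\mathrm{err}\le H(b_i\mid\Xi)=H(b_i\mid\Xi,\tau)+I(b_i;\tau\mid\Xi)\le0.15+\frac{n+1}m\le0.25.$$
The distance is therefore at least $0.75$.

Thus 3SAT reduces to the problem of [22], in time polynomial in that of the given reduction. □

## 5 Discussion and Further Work

At constant width, the largest $s$ achievable by quasi-polynomial-time $(s,1/100)$-reductions is $n(\log n)^{1\pm o(1)}$, unless coNP has quasi-polynomial-time Arthur–Merlin protocols. Under the same assumption, the large width in Theorem 3 is necessary. That reduction has $s=nB^{\Omega(1)}$, while Proposition 5 permits only $s=O(nB\log n)$.

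For unrestricted width, a gap remains between $n\cdot2^{(\log n)^{1-\delta}}$ and $O(n^2)$. Suppose that projection games with polynomial alphabets are NP-hard with polynomially small soundness, as the Projection Games Conjecture [19] asserts. Then Theorem 11, with $C=q$ a small power of $d$, gives $s=n^{1+\Omega(1)}$ and $\epsilon=n^{-\Omega(1)}$ in polynomial time. We do not know whether $n^{2-o(1)}$ can be reached.

Proposition 5 concerns only reductions that work for every description language. It leaves open whether a different argument can prove NP-hardness for circuits of larger polynomial size.
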